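# A SHORT ANALYSIS OF THE FULL NESTEROV-TODD STEP INFEASIBLE INTERIOR-POINT METHOD FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bound of Gu, Zangiabadi and Roos for their infeasible interior-point method over symmetric cones. The algorithm and its parameters are unchanged. So is the hypothesis, namely that some optimal pair with zero duality gap has its sum dominated by the starting point. The proof consists of two lemmas and needs only basic properties of Euclidean Jordan algebras. It also shows that a main iteration takes at most one centering step, which lowers the leading constant in the bound from 16 to 8.

**Key words.** symmetric optimization, infeasible interior-point method, Nesterov-Todd step

**AMS subject classifications.** 17C99, 90C25, 90C51

## 1. Introduction

Gu, Zangiabadi and Roos [4] carried the full-step IIPM (infeasible interior-point method) of Roos [11] over from LO (linear optimization) to symmetric cones, by means of NT (Nesterov-Todd) steps. Their main result [4, Theorem 4.8] assumes an optimal pair with zero duality gap and $x^*+s^*\preceq\zeta e$. It states that the method, started at $x=s=\zeta e$, reaches accuracy $\varepsilon$ within $16r\log(M/\varepsilon)$ inner iterations. Here $r$ is the rank of the cone, and $M$ is the largest of the initial gap and the two initial residual norms.

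The analysis has been revisited several times. Kheirfam [5] gave a simplified analysis of a method with centering steps. Wang et al. [14] sharpened the underlying quadratic convergence result, and Lesaja et al. [9] obtained an IIPM with a wider neighborhood. For LO, Roos [12] showed that with suitable parameters the centering steps can be dropped, and Kheirfam [6] extended this to symmetric cones. The papers [5, 6, 12] are the closest to ours in purpose.

We prove the theorem of [4] for the original algorithm and parameters. The starting observation is that the midpoint of the scaled primal and dual iterates after a full step is half the sum of a positive element and its inverse, and therefore dominates $e$. The proof is shortened in three places.

* Strict feasibility follows at once. This replaces the continuity argument in the step length, which is used in [4] and also in recent work such as [8].
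* The new proximity is an inner product of two factors, each of which is bounded in one line. This replaces the similarity results of [4, Section 2.3.2], the comparison of $P(x)^{1/2}s$ with $x\circ s$ from [13, Lemma 30], and the separate analysis of a feasible method.
* The search directions are bounded by two orthogonality relations. We need neither an explicit solution of the Newton system nor an estimate for the scaling point.

Several ingredients are borrowed. The sum and difference of the scaled directions are familiar variables in the analysis of full steps; see, e.g., Darvay [1]. Formula (2.3) is a form of the gradient proximity measure of Nesterov and Todd [10]. Comparing the iterates with a convex combination of the starting point and an optimal solution is a standard device that goes back to early work on IIPMs such as [7]. The resulting estimate (4.5) is the conic counterpart of an estimate of Roos [12].

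Section 2 lists the facts on symmetric cones that we use. Section 3 describes the algorithm, and Section 4 contains the proof. We close with some remarks in Section 5.

## 2. Preliminaries on symmetric cones

**2.1. Euclidean Jordan algebras.** Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. We write $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and $\|x\|=\sqrt{\langle x,x\rangle}$, and $x\succeq s$ means $x-s\in\mathcal K$.

By the spectral theorem [2, Theorem III.1.2], each $x$ has $r$ real eigenvalues. Their sum is $\operatorname{tr}(x)$ and their Euclidean norm is $\|x\|$. They are all nonnegative exactly when $x\in\mathcal K$, and all positive exactly when $x\in\operatorname{int}\mathcal K$. In particular,

$$
\operatorname{tr}(e)=r,\qquad x\succeq-\|x\|e,\qquad \|x^2\|\le\|x\|^2,\qquad \|a\|\le\operatorname{tr}(a)\ \text{ for } a\in\mathcal K .
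$$

The cone $\mathcal K$ is self-dual, and for $a\in\mathcal K$ the map $z\mapsto a\circ z$ is positive semidefinite [2, Theorem III.2.1, Proposition III.2.2]. If $p\succeq\lambda e$ with $\lambda>0$, we may apply these two facts to $p-\lambda e$ and obtain

$$
\langle p,a\rangle\ge\lambda\operatorname{tr}(a)\quad(a\in\mathcal K),\qquad\quad \|p\circ z\|\ge\lambda\|z\|\quad(z\in\mathcal J). \tag{2.1}
$$

The second inequality comes from $\langle p\circ z,z\rangle\ge\lambda\|z\|^2$ and the Cauchy-Schwarz inequality.

**2.2. Scaling and proximity.** Let $P(w)z=2w\circ(w\circ z)-w^2\circ z$. By a *scaling* we mean an operator $D=P(w)^{1/2}=P(w^{1/2})$ with $w\in\operatorname{int}\mathcal K$. A scaling is self-adjoint and invertible, maps $\mathcal K$ onto itself, and satisfies $(Dp)^{-1}=D^{-1}p^{-1}$ for invertible $p$ [2, Propositions II.3.1, II.3.3, III.2.2].

For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$ [3, Lemma 3.2]. The corresponding $D$ is the *NT-scaling* of $x$ and $s$. For $\mu>0$ it defines the scaled point and the proximity measure

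$$
v:=\frac{D^{-1}x}{\sqrt\mu}=\frac{Ds}{\sqrt\mu},\qquad \delta(x,s;\mu):=\tfrac12\|v-v^{-1}\|. \tag{2.2}
$$

The proximity can be computed in any scaling. Indeed, let $x=\sqrt\mu\,Dp$ and $s=\sqrt\mu\,D^{-1}q$ for an arbitrary scaling $D$. Then

$$
\langle p-q^{-1},\,q-p^{-1}\rangle=\frac{\langle x,s\rangle}{\mu}+\mu\langle x^{-1},s^{-1}\rangle-2r=4\,\delta(x,s;\mu)^2 . \tag{2.3}
$$

The first equality follows by expanding. The middle expression does not involve $D$, so the second equality follows by choosing the NT-scaling, for which $p=q=v$.

## 3. The full NT-step IIPM

**3.1. The problem pair.** Let $A:\mathcal J\to\mathbb R^m$ be linear and, as in [4], of full row rank. Let $A^T$ be its adjoint. We consider

$$
\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\}, \tag{CP}
$$

$$
\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}. \tag{CD}
$$

Throughout, $\zeta>0$ is such that some optimal solutions $x^*$ and $(y^*,s^*)$ satisfy

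$$
\langle x^*,s^*\rangle=0,\qquad x^*+s^*\preceq\zeta e . \tag{3.1}
$$

An *$\varepsilon$-solution* is a triple $(x,y,s)$ with $x,s\in\mathcal K$ for which $\langle x,s\rangle$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are at most $\varepsilon$.

**3.2. The NT-step.** The starting point $(\zeta e,0,\zeta e)$ has residuals $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. The method maintains parameters $\nu\in(0,1]$ and $\mu$ such that

$$
b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad \mu=\nu\zeta^2 . \tag{3.2}
$$

Let $x,s\in\operatorname{int}\mathcal K$, let $D$ be their NT-scaling, and write $\Delta x=\sqrt\mu\,Dd_x$ and $\Delta s=\sqrt\mu\,D^{-1}d_s$. The *full NT-step with parameter* $\theta\in[0,1)$ solves

$$
A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad d_x+d_s=(1-\theta)v^{-1}-v, \tag{3.3}
$$

and sets

$$
(x^+,y^+,s^+)=(x+\Delta x,\,y+\Delta y,\,s+\Delta s),\qquad (\mu^+,\nu^+)=(1-\theta)(\mu,\nu).
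$$

This preserves (3.2).

Let $\mathcal N$ be the null space of $AD$, so that $\mathcal N^\perp$ is the range of $DA^T$. The first equation in (3.3) prescribes the $\mathcal N^\perp$-component of $d_x$, and the second prescribes the $\mathcal N$-component of $d_s$. The third then determines the other two components. Hence the step exists and is unique.

The *feasibility step* of [4] is the step with $\theta=1/(4r)$, and the *centering step* is the step with $\theta=0$.

**3.3. The algorithm.** The following is Algorithm 4.1 of [4], with the values $\theta=1/(4r)$ and $\tau=1/16$ chosen there.

> **Algorithm 3.1**
>
> **Input:** $\varepsilon>0$ and $\zeta>0$.
>
> $(x,y,s):=(\zeta e,0,\zeta e)$; $\ \mu:=\zeta^2$; $\ \nu:=1$.
>
> **while** $\max\{\langle x,s\rangle,\|b-Ax\|,\|c-A^Ty-s\|\}\ge\varepsilon$:
>
> 1. Take a feasibility step, which also updates $\mu$ and $\nu$.
> 2. As long as $\delta(x,s;\mu)\ge 1/16$, take centering steps.

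A pass through the outer loop is a *main iteration*. A step of either kind is an *inner iteration*.

## 4. Analysis of the algorithm

We measure a step by the two numbers

$$
\gamma:=\frac{\|d_x+d_s\|}{2\sqrt{1-\theta}},\qquad \eta:=\frac{\|d_x-d_s\|}{2\sqrt{1-\theta}} .
$$

**4.1. Feasibility and proximity.** The first lemma covers both kinds of step.

**Lemma 4.1.** *Let $x,s\in\operatorname{int}\mathcal K$ and $\theta\in[0,1)$. If $\eta<1$, then $x^+,s^+\in\operatorname{int}\mathcal K$ and*

$$
\langle x^+,s^+\rangle\le\mu^+(r+\gamma^2),\qquad \delta(x^+,s^+;\mu^+)\le\frac{\gamma^2+\eta^2}{2(1-\eta)} .
$$

*Proof.* Put $\tilde v=v/\sqrt{1-\theta}$ and

$$
f=\frac{\tilde v^{-1}+\tilde v}{2},\qquad g=\frac{\tilde v^{-1}-\tilde v}{2}=\frac{d_x+d_s}{2\sqrt{1-\theta}},\qquad h=\frac{d_x-d_s}{2\sqrt{1-\theta}} .
$$

Then $f^2=e+g^2$, and $f\succeq e$ because $\lambda+1/\lambda\ge2$ for $\lambda>0$. We have $x^+=\sqrt{\mu^+}\,Dp$ and $s^+=\sqrt{\mu^+}\,D^{-1}q$, where

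$$
p=\frac{v+d_x}{\sqrt{1-\theta}}=f+h,\qquad q=\frac{v+d_s}{\sqrt{1-\theta}}=f-h .
$$

Thus $p,q\succeq(1-\eta)e$, and so $x^+,s^+\in\operatorname{int}\mathcal K$. Moreover,

$$
q\circ(p-q^{-1})=p\circ(q-p^{-1})=p\circ q-e=g^2-h^2 .
$$

Taking traces gives $\langle x^+,s^+\rangle=\mu^+\langle p,q\rangle=\mu^+(r+\gamma^2-\eta^2)$. Taking norms and using (2.1) shows that both $\|p-q^{-1}\|$ and $\|q-p^{-1}\|$ are at most $(\gamma^2+\eta^2)/(1-\eta)$. The bound on $\delta$ now follows from (2.3) and the Cauchy-Schwarz inequality. $\square$

**4.2. Bounds for $\gamma$ and $\eta$.** Assumption (3.1) enters through the second lemma.

**Lemma 4.2.** *Let $(x,y,s)$ satisfy (3.2), with $x,s\in\operatorname{int}\mathcal K$ and $\delta:=\delta(x,s;\mu)\le1/16$. Then the feasibility step has $\gamma\le1/4$ and $\eta\le2/5$.*

*Proof.* Put $u=(1-\theta)(v^{-1}-v)$, so that

$$
d_x+d_s=u-\theta v,\qquad \|u\|=2(1-\theta)\delta . \tag{4.1}
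$$

By (3.1), the four elements

$$
p_0=\frac{\nu D^{-1}(\zeta e-x^*)}{\sqrt\mu},\quad p_*=\frac{D^{-1}x^*}{\sqrt\mu},\quad q_0=\frac{\nu D(\zeta e-s^*)}{\sqrt\mu},\quad q_*=\frac{Ds^*}{\sqrt\mu}
$$

belong to $\mathcal K$. Write

$$
\bar p=p_0+p_*,\qquad \hat p=p_0-p_*,\qquad \bar q=q_0+q_*,\qquad \hat q=q_0-q_* .
$$

Since $r_b^0=-A(\zeta e-x^*)$ and $r_c^0=A^Ty^*-(\zeta e-s^*)$, equations (3.2) and (3.3) give

$$
v-\bar p,\ \ d_x+\theta p_0\in\mathcal N,\qquad\quad v-\bar q,\ \ d_s+\theta q_0\in\mathcal N^\perp . \tag{4.2}
$$

We use (4.2) twice. First, it implies $2d_x+\theta(v+\hat p)\in\mathcal N$ and $2d_s+\theta(v+\hat q)\in\mathcal N^\perp$. The difference and the sum of two orthogonal vectors have the same norm. By (4.1), this means

$$
\|2(d_x-d_s)+\theta(\hat p-\hat q)\|=\|2u+\theta(\hat p+\hat q)\| .
$$

The triangle inequality and the parallelogram law yield

$$
\|d_x-d_s\|\le\|u\|+\frac\theta2\big(\|\hat p+\hat q\|+\|\hat p-\hat q\|\big)\le\|u\|+\theta\sigma,
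$$

where $\sigma:=(\|\hat p\|^2+\|\hat q\|^2)^{1/2}$. As $\theta=1/(4r)$ and $2\sqrt{1-\theta}\ge\sqrt3$, this estimate and (4.1) give

$$
\gamma\le\delta+\frac{\|v\|}{4\sqrt3\,r},\qquad \eta\le\delta+\frac{\sigma}{4\sqrt3\,r} . \tag{4.3}
$$

Second, (4.2) implies $\langle v-\bar p,v-\bar q\rangle=0$, that is, $\langle v,\bar p+\bar q\rangle=\|v\|^2+\langle\bar p,\bar q\rangle$. By (3.1) and $\mu=\nu\zeta^2$,

$$
\langle\bar p,\bar q\rangle=\frac{\langle\nu\zeta e+(1-\nu)x^*,\ \nu\zeta e+(1-\nu)s^*\rangle}{\nu\zeta^2}=\nu r+(1-\nu)\frac{\operatorname{tr}(x^*+s^*)}{\zeta}\le r . \tag{4.4}
$$

Hence, using (2.1),

$$
\sigma\le\|p_0\|+\|p_*\|+\|q_0\|+\|q_*\|\le\operatorname{tr}(\bar p+\bar q)\le\frac{\|v\|^2+r}{\lambda_{\min}(v)} . \tag{4.5}
$$

Finally, let $\rho=16/15$. Every eigenvalue $\lambda$ of $v$ satisfies $|\lambda-1/\lambda|\le1/8<\rho-1/\rho$, and so lies between $1/\rho$ and $\rho$. Therefore $\|v\|\le\rho\sqrt r\le\rho r$, and (4.5) gives $\sigma\le\rho(\rho^2+1)r<2.3\,r$. Substitution into (4.3) gives $\gamma<\frac1{16}+\frac16<\frac14$ and $\eta<\frac1{16}+\frac13<\frac25$. $\square$

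**4.3. Iteration bound.** Let

$$
M:=\max\{r\zeta^2,\ \|r_b^0\|,\ \|r_c^0\|\}.
$$

This is the initial value of the quantity in the stopping test. We read the maximum in [4, Theorem 4.8] in this sense, as its derivation there requires. If $M<\varepsilon$, no step is taken.

**Theorem 4.3.** *Suppose that (CP) and (CD) have optimal solutions with $\langle x^*,s^*\rangle=0$ and $x^*+s^*\preceq\zeta e$, and let $0<\varepsilon\le M$. Then Algorithm 3.1 is well defined and takes at most one centering step per main iteration. It stops with an $\varepsilon$-solution after at most*

$$
2\left\lceil 4r\log\frac M\varepsilon+\frac14\right\rceil-1\ \le\ \max\left\{1,\ 16r\log\frac M\varepsilon\right\}
$$

*inner iterations.*

*Proof.* Suppose that a main iteration starts with $x,s\in\operatorname{int}\mathcal K$ and $\delta\le1/16$. This holds for the first one, where $v=e$. By Lemmas 4.1 and 4.2, the feasibility step leads to interior points with

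$$
\delta\le\frac{1/16+4/25}{6/5}<\frac15 .
$$

If a centering step follows, it has $d_x\in\mathcal N$ and $d_s\in\mathcal N^\perp$, so that $\eta=\gamma=\delta<1/5$. By Lemma 4.1 it leads to interior points with proximity at most $\delta^2/(1-\delta)<1/20$. The main iteration then ends. In either case our supposition holds for the next one.

Let $\theta=1/(4r)$ and $T=4r\log(M/\varepsilon)$. Every step has $\gamma\le1/4$, so after every step Lemma 4.1 gives

$$
\langle x,s\rangle\le\mu\left(r+\tfrac1{16}\right)=\nu r\zeta^2\left(1+\tfrac\theta4\right).
$$

After $k\ge1$ main iterations we have $\nu=(1-\theta)^k$. In view of (3.2), the three quantities in the stopping test are then at most

$$
(1-\theta)^k\left(1+\tfrac\theta4\right)M<M\exp\left(-\theta\left(k-\tfrac14\right)\right).
$$

So there are at most $\lceil T+1/4\rceil$ main iterations, each with at most two steps.

To save one step, which matters for the comparison with $4T$ only when $T<1$, note that the first main iteration needs no centering. There $v=\bar p=\bar q=e$, so the eigenvalues of $\hat p$ and $\hat q$ lie in $[-1,1]$ and $\sigma^2\le2r$. Then (4.3) gives $\gamma^2+\eta^2\le\frac1{48}+\frac1{24}=\frac1{16}$, and by Lemma 4.1 the new proximity is below $1/16$.

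The total is therefore at most $2\lceil T+1/4\rceil-1$. This number equals $1$ if $T\le3/4$, and otherwise it is less than $2T+3/2\le4T$. $\square$

This contains [4, Theorem 4.8]. The maximum with $1$ only makes explicit a rounding that is implicit there: one step is needed whenever $M>\varepsilon$, however close $M$ is to $\varepsilon$.

## 5. Concluding remarks

Under the hypothesis of [4], we have bounded the number of inner iterations by $8r\log(M/\varepsilon)+3/2$. The proof does not use the existence of the central paths of the perturbed problems. Nor does it use the equality $\langle x,s\rangle=\mu r$, which is assumed in [4] at the start of each main iteration. That equality holds after a centering step, but it can fail when the centering loop is skipped.

For a centering step with $\delta<1$, Lemma 4.1 bounds the new proximity by $\delta^2/(1-\delta)$. This is weaker than the quadratic convergence estimates in [4, Theorem 3.5] and [14], which we do not recover. The iteration bound does not need them, because the feasibility step already ends with $\delta<1/5$.
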